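# Viscosity and shocks set the number of solution bins needed for Burgers data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning of solution operators can be organized around solution bins, which are Euclidean clusters of the training responses. The bins are used to measure heterogeneity and to correct client gradients, but their number is chosen by hand. We determine how many bins the Burgers equation requires, up to constants independent of the viscosity $\nu\in[0,1]$. For space–time accuracy $\varepsilon$, the count depends on the single scale $h=\varepsilon^2+\varepsilon\sqrt\nu$. Inputs with $m$ random Chebyshev coefficients require $B\asymp h^{-m}$ bins, so shocks double the effective dimension. Inputs of Hölder smoothness $s\ge0$ require $\log B\asymp h^{-1/(1+s)}$. We also find the metric entropy of final-time responses at every viscosity, extending the known inviscid rate. Finally, optimal Euclidean bins are polynomially suboptimal for gradient correction as viscosity vanishes, whereas $L^1$ bins attain the optimal rate.

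## 1 Introduction

Neural operators approximate the map from the inputs of a partial differential equation to its solution [1]. Federated learning allows several data owners to train such a model together [2]. Luo et al. [3] describe the differences between these owners by clustering the solution fields with $k$-means. The resulting bins define a transport distance between clients. They also supply the gradient prototypes of Solution-Bin Controlled Federated Optimization (SB-CFO).

Both uses are limited by what the bins leave unresolved. In ref. [3], the error of the transport distance is bounded by a response residual, and exact SB-CFO prototypes leave a within-bin gradient residual. That study fixes ten bins for every task and observes larger heterogeneity effects for Burgers data at low viscosity. It does not examine how either residual depends on the number of bins. We ask how many bins are needed, and how the answer changes with viscosity.

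The closest earlier results concern inviscid solutions at a fixed time. De Lellis and Golse [4] proved that their $L^1$ metric entropy is $O(1/\varepsilon)$, and Ancona, Glass and Nguyen [5] proved a matching lower bound. Related estimates hold for Hamilton–Jacobi equations [6]. Moving discontinuities are known to slow linear model reduction [7,8], and lossy coding of PDE training data has been studied empirically [9]. To our knowledge, matching bounds that are uniform in viscosity were not available for either final-time or space–time responses.

We obtain such bounds for both kinds of response, including the input distribution used in ref. [3]. The upper bounds encode the primitive of the solution rather than the solution itself. For smooth inputs at low viscosity, the lower bounds use the fact that a shock path records the input it absorbs. The same geometry shows that $k$-means gives too few bins to shock-free examples for the purpose of gradient correction.

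## 2 Results

### 2.1 One scale governs the space–time bin count

Consider $u_t+uu_x=\nu u_{xx}$ on $Q=\mathbb T\times(0,1)$, where $\mathbb T=\mathbb R/\mathbb Z$, with input $u(\cdot,0)=f$. Responses are compared in $L^2(Q)$, the continuum form of the metric in ref. [3]. Define

$$
\omega(h)=\frac{h}{\sqrt{\nu+h}},\qquad h_\varepsilon=\varepsilon^2+\varepsilon\sqrt\nu,\qquad\text{so that}\quad \varepsilon^2\le\omega(h_\varepsilon)^2\le\tfrac43\varepsilon^2. \tag{1}
$$

Let the inputs range over a sufficiently large ball of mean-zero $C^s$ functions. Supplementary Theorem 2 shows that the least number of bins of diameter $\varepsilon$ satisfies

$$
\log B\asymp\big(\varepsilon^2+\varepsilon\sqrt\nu\big)^{-1/(1+s)}. \tag{2}
$$

Viscosity therefore improves the rate only when $\varepsilon$ falls below $\sqrt\nu$.

For $s>0$, binning the inputs themselves costs $\log B\asymp\varepsilon^{-1/s}$. Inviscid responses are thus cheaper to bin than their inputs when $s<1$, and more expensive when $s>1$. Shocks cause the extra cost, since Supplementary Lemma 1c restores the bound $O(\varepsilon^{-1/s})$ when $f'\ge-1/2$.

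**Table 1. Bin counts at accuracy $\varepsilon$.** Every entry is both an upper and a lower bound, up to constants.

| Inputs and response | Quantity | All $\nu\in[0,1]$ | $\nu=0$ | $\nu=1$ |
|---|---|---|---|---|
| $C^s$ ball, space–time | $\log B$ | $h_\varepsilon^{-1/(1+s)}$ | $\varepsilon^{-2/(1+s)}$ | $\varepsilon^{-1/(1+s)}$ |
| Chebyshev, space–time | $B$ | $h_\varepsilon^{-m}$ | $\varepsilon^{-2m}$ | $\varepsilon^{-m}$ |
| All mean-zero inputs, final time | $\log B$ | Equation (4) | $\varepsilon^{-1}$ | $\log^{3/2}(1/\varepsilon)$ |

### 2.2 Shocks double the dimension of the Chebyshev benchmark

The benchmark in ref. [3] uses periodic extensions of $f_a(x)=\sum_{j<m}a_jT_j(2x-1)$, with $a$ uniform on $[-1,1]^m$ and $m=10$. For every $m\ge3$, Supplementary Theorem 3 gives the optimal $k$-means residual

$$
e_B\asymp\frac{B^{-1/m}}{\sqrt{\nu+B^{-1/m}}}. \tag{3}
$$

The responses behave like a set of dimension $2m$ until $B$ reaches order $\nu^{-m}$. Beyond that point they have dimension $m$.

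Displacing an inviscid shock by $\delta$ changes the response by order $\sqrt\delta$. At one time, the position of a shock is a single number. Its whole path, however, can respond to all $m$ input directions.

### 2.3 Final-time entropy changes regime at accuracy $\sqrt\nu$

For responses $u(\cdot,1)$ generated by all bounded mean-zero inputs, of any amplitude, Supplementary Theorem 1 gives

$$
\log B\asymp\frac{1}{\varepsilon+\sqrt\nu}\,\log^{3/2}\!\Big(e+\frac{\sqrt\nu}{\varepsilon}\Big). \tag{4}
$$

At $\nu=0$ this is the rate of refs. [4,5], here in $L^2$. A shock of unit strength has width of order $\nu$, so resolving it on a uniform grid takes order $\nu^{-1}$ values. Equation (4) shows that order $\nu^{-1/2}$ bits describe the response, up to the stated logarithm.

### 2.4 Euclidean bins are not rate-optimal for gradient correction

Let $\sigma_*$ be the supremum, over all allocations of the population to clients, of the residual left by exact SB-CFO prototypes. Consider the Chebyshev population, and suppose that the per-example gradient is bi-Lipschitz in $a$.

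Supplementary Theorem 4 shows that the best possible residual has order $B^{-1/m}$. Clustering the responses in $L^1(Q)$ attains this rate at every viscosity. In contrast, every optimal Euclidean codebook has

$$
\sigma_*\ge c\,B^{-1/m}\big(\nu+B^{-1/m}\big)^{-1/(m+2)}. \tag{5}
$$

At $\nu=0$, the loss is a power of $B$. The Euclidean objective concentrates centres on examples with shocks, although the gradients of those examples vary no faster than the others.

## 3 Discussion

The same transport distance can represent different amounts of gradient disagreement within one task. Take $\nu=0$, a bi-Lipschitz gradient and two clients holding one example each. Supplementary Proposition 1 gives one input region where their gradient difference is proportional to their response distance. In another region it is proportional to the square of that distance. The $L^1$ response metric removes this discrepancy.

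Several ingredients are established ideas. Interpolating between primitives and one-sided derivative bounds follows Nessyahu and Tadmor [10]. The exponent $3/2$ appears in Zhang's entropy bound for Gaussian mixture densities [11], which concerns absolute error. Burgers responses require relative error, because the Cole–Hopf density is exponentially small at a shock. We obtain it with an adaptive partition in the manner of Birman and Solomjak [12]. The insertion of centres in Supplementary Note 6 follows the analysis of optimal quantizers by Graf, Luschgy and Pagès [13].

The results concern exact solutions, and their constants depend on the input class. They do not predict errors for ten bins on a fixed grid, nor do they explain the prediction penalties observed in ref. [3]. The lower bounds in (2)–(4) hold for every clustering method. Equation (5) concerns global $k$-means optima, and we do not claim that its exponent is sharp.

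## 4 Methods

Positive constants $c,C$ may depend on the input class and on the gradient bounds in (8). They never depend on $\nu$, $\varepsilon$ or $B$. We write $\asymp$ for two-sided bounds with such constants. For $\lambda\ge1$, we have $\sqrt\lambda\,\omega(h)\le\omega(\lambda h)\le\lambda\omega(h)$. Constant factors in the accuracy therefore affect only the constants in our results.

### 4.1 Responses and potentials

A potential $U$ satisfies $U_x=u$ and $U_t+U_x^2/2=\nu U_{xx}$. It is defined up to an additive constant, and it is periodic when $f$ has mean zero. For $\nu>0$, the function $e^{-U/2\nu}$ solves the heat equation [14]. Writing $U_0=U(\cdot,0)$, this gives

$$
U(x,t)=-2\nu\log\int_{\mathbb R}\frac{e^{-\Phi(y)/2\nu}}{\sqrt{4\pi\nu t}}\,dy,\qquad \Phi(y)=U_0(y)+\frac{(x-y)^2}{2t}.
$$

Let $Y$ have density proportional to $e^{-\Phi/2\nu}$. Differentiation gives

$$
u=\frac{x-\mathbb EY}{t},\qquad \partial_x\mathbb EY=\frac{\operatorname{Var}Y}{2\nu t},\qquad \int_0^1\operatorname{Var}Y\,dx=2\nu t. \tag{6}
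$$

The last identity uses periodicity of $u$. In particular, $u_x\le1/t$ and $\int_{\mathbb T}|u_x|\le2/t$. For initial potentials $U_0+\lambda w_0$,

$$
\partial_\lambda U=\mathbb E\,w_0(Y),\qquad \partial_\lambda u=\frac{\operatorname{Cov}(Y,w_0(Y))}{2\nu t}. \tag{7}
$$

We use the comparison principles for $u$ and $U$, $L^1$ contraction, and the fact that total variation does not increase. As $\nu\downarrow0$, solutions converge to the entropy solution in $L^2$ at each time [14,15].

The proofs are written for $\nu>0$. Inequalities for two fixed inputs pass to $\nu=0$, and hence so do the lower bounds obtained from finite families. Covering upper bounds also pass to the limit, because a finite separated family of inviscid responses remains separated for small $\nu$.

### 4.2 Bin counts and response residuals

Let $H(X,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ covering $X$. For a population of responses, $e_B$ is the least root-mean-square distance to a codebook of $B$ centres.

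If $\log B\ge H(X,\varepsilon)$, every population on $X$ has $e_B\le\varepsilon$. Conversely, the uniform population on $2B$ points at mutual distance at least $\varepsilon$ has $e_B\ge\varepsilon/4$. Thus $H$ also describes worst-case $k$-means.

We use three classical facts.

- A bounded set in $C^r(\mathbb T)$, $r>0$, has sup-norm entropy $O(\delta^{-1/r})$ at scale $\delta$ [16].
- Convex $2$-Lipschitz functions on $[0,1]$ that vanish at zero have sup-norm entropy $O(\delta^{-1/2})$ [17].
- For $k\ge8$, there are at least $2^{k/8}$ binary words of length $k$ at mutual Hamming distance at least $k/8$ [18]. We call such a set a *code*.

Here $C^0$ means $L^\infty$. For integer $r\ge1$, $C^r$ requires a Lipschitz derivative of order $r-1$.

### 4.3 Gradient residuals

Fix a model, and let $\gamma(a)$ be the loss gradient of the example $(f_a,u_a)$. Let client $i$ have weight $p_i$ and law $P_i$, with $\sum_ip_iP_i$ uniform on $[-1,1]^m$. The residual left by fresh exact prototypes [3, Supplementary Proposition 3] satisfies

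$$
\sigma_{\rm bin}^2=\sum_ip_i\big|\mathbb E_{P_i}\big[\gamma-\mathbb E(\gamma\mid\text{bin})\big]\big|^2\le\sigma_*^2:=\mathbb E\big|\gamma-\mathbb E(\gamma\mid\text{bin})\big|^2 .
$$

The inequality is Jensen's. Equality is approached when the clients are the cells of increasingly fine partitions of the cube. We assume

$$
c|a-a'|\le|\gamma(a)-\gamma(a')|\le C|a-a'|. \tag{8}
$$

Supplementary Note 6 shows that this can hold uniformly in viscosity.

## References

1. Lu, L., Jin, P., Pang, G., Zhang, Z. & Karniadakis, G. E. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* **3** (2021).
2. McMahan, B. et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS* (2017).
3. Luo, P., Wang, J., Wen, Z., Xu, K., Li, D. & Sun, T. Solution-space heterogeneity shapes federated learning dynamics across partial differential equations. arXiv:2609.05012 (2026).
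4. De Lellis, C. & Golse, F. A quantitative compactness estimate for scalar conservation laws. *Commun. Pure Appl. Math.* **58** (2005).
5. Ancona, F., Glass, O. & Nguyen, K. T. Lower compactness estimates for scalar balance laws. *Commun. Pure Appl. Math.* **65** (2012).
6. Ancona, F., Cannarsa, P. & Nguyen, K. T. Quantitative compactness estimates for Hamilton–Jacobi equations. *Arch. Ration. Mech. Anal.* **219** (2016).
7. Ohlberger, M. & Rave, S. Reduced basis methods: success, limitations and future challenges. *Proc. ALGORITMY* (2016).
8. Ehrlacher, V., Lombardi, D., Mula, O. & Vialard, F.-X. Nonlinear model reduction on metric spaces. *ESAIM Math. Model. Numer. Anal.* **54** (2020).
9. Le, H. H. Transmission factors for lossy compression of PDE training data. arXiv:2610.06095 (2026).
10. Nessyahu, H. & Tadmor, E. The convergence rate of approximate solutions for nonlinear scalar conservation laws. *SIAM J. Numer. Anal.* **29** (1992).
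11. Zhang, C.-H. Generalized maximum likelihood estimation of normal mixture densities. *Stat. Sin.* **19** (2009).
12. Birman, M. Š. & Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sb.* **2** (1967).
13. Graf, S., Luschgy, H. & Pagès, G. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.* **12** (2008).
14. Hopf, E. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Commun. Pure Appl. Math.* **3** (1950).
15. Dafermos, C. M. *Hyperbolic Conservation Laws in Continuum Physics*, 4th edn (Springer, 2016).
16. Kolmogorov, A. N. & Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** (1959).
17. Bronshtein, E. M. $\varepsilon$-entropy of convex sets and functions. *Sib. Math. J.* **17** (1976).
18. Tsybakov, A. B. *Introduction to Nonparametric Estimation*, Lemma 2.9 (Springer, 2009).

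# Supplementary Information

## Supplementary Note 1. Stability of responses

Let $u,v$ have inputs $f,g$ and potentials $U,V$, and put $\bar u=(u+v)/2$. For smooth periodic $\chi$,

$$
\frac d{dt}\int(u-v)\chi=\int(u-v)(\bar u\chi'+\nu\chi''). \tag{S1}
$$

Multiplying by $1-t/\tau$ and integrating gives, for $0<\tau\le1$,

$$
\int(f-g)\chi=\int_0^\tau\!\!\int(u-v)\Big[\frac\chi\tau-\Big(1-\frac t\tau\Big)(\bar u\chi'+\nu\chi'')\Big]. \tag{S2}
$$

**Supplementary Lemma 1 (Three stability bounds).**

(a) If $f,g$ have mean zero and $\|U_0-V_0\|_\infty\le h$, then $\|u(t)-v(t)\|_2^2\le C\omega(h)^2/t$.

(b) Suppose $f,g$ have sup norm and total variation at most $M$. With $h=\sup_{0\le x\le1}|\int_0^x(f-g)|$, we have $\|u-v\|_{L^2(Q)}\le C_M\,\omega(h)$.

(c) Suppose $f'\ge-L$ as a distribution on $\mathbb T$, and $\|f-g\|_\infty\le\eta$. Then $\|u(t)-v(t)\|_\infty\le2\eta$ for $t\le1/(2L)$.

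*Proof.* (a) Comparison gives $|U-V|\le h$, so

$$
\int(u-v)^2=-\int(U-V)(u_x-v_x)\le4h/t.
$$

Next interpolate linearly between $V_0$ and $U_0$. Equations (6) and (7) give

$$
\|\partial_\lambda u\|_2^2\le\frac{h^2}{(2\nu t)^2}\int_0^1\operatorname{Var}Y\,dx=\frac{h^2}{2\nu t}.
$$

Integrate in $\lambda$ and take the smaller of the two bounds.

(b) Put $\kappa=\int(f-g)$ and $w=U-V-\kappa x$, with $w(0,0)=0$. Then $|\kappa|\le h$, the function $w$ is periodic, and

$$
w_t+\bar uw_x-\nu w_{xx}=-\kappa\bar u.
$$

The maximum principle gives $|w|\le(2+M)h$. Hence $\int w_x^2\le2M\|w\|_\infty\le Ch$. Also,

$$
\frac12\frac d{dt}\int w^2+\nu\int w_x^2=\frac12\int\bar u_xw^2-\kappa\int\bar uw\le Ch^2 .
$$

Thus $\iint_Q w_x^2\le C\min(h,h^2/\nu)$. Finally, $u-v=w_x+\kappa$ and $h\le C_M\omega(h)$.

(c) The derivative $p=u_x$ solves $p_t+up_x+p^2=\nu p_{xx}$. The maximum principle, applied after mollifying $f$, gives $p\ge-L/(1-Lt)\ge-2L$. The solutions with inputs $f\pm\eta$ are $u(x\mp\eta t,t)\pm\eta$. Comparison therefore gives

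$$
v(x,t)\le u(x-\eta t,t)+\eta\le u(x,t)+2\eta.
$$

The lower bound is symmetric. ∎

## Supplementary Note 2. Covering the potentials

All inputs in Notes 2–4 have mean zero. Potentials are compared in the sup norm, after a choice of additive constants.

**Supplementary Lemma 2 (Coarse and fine covers).** Let $0<t\le1$.

(a) The set of all potentials $U(\cdot,t)$ has entropy at most $C(th)^{-1/2}$ at scale $h$.

(b) Fix $V_0$, $n\ge1$ and $0<R\le n\nu$. At scale $Re^{-n}$, the set $\{U(\cdot,t):\|U_0-V_0\|_\infty\le R\}$ has entropy at most $C\big(n^2+n^{3/2}(\nu t)^{-1/2}\big)$.

*Proof.* (a) Since $u$ has mean zero and $u_x\le1/t$, we have $|u|\le1/t$. Thus $x^2/2-t[U(x,t)-U(0,t)]$ is convex and $2$-Lipschitz on $[0,1]$. Apply the convex entropy bound at scale $th$.

(b) Define the entire function

$$
Z_U(z)=\int\exp\Big(\frac{zy/t-y^2/(2t)-U_0(y)}{2\nu}\Big)dy.
$$

Then $U(x,t)=x^2/(2t)-2\nu\log Z_U(x)$, up to a constant independent of $U$. With $\rho=R/(2\nu)\le n/2$,

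$$
Z_U(x)\ge e^{-\rho}Z_V(x),\qquad |Z_U(z)-Z_V(z)|\le\rho e^{\rho}Z_V(\operatorname{Re}z). \tag{S3}
$$

By (6), $\Lambda=\log Z_V$ is convex on $\mathbb R$. Its second derivative is periodic, with integral $D=1/(2\nu t)$ over a period.

Call a dyadic interval $I$ *bad* if $|I|\int_{3I}\Lambda''>n$, where $3I$ is its concentric triple. Starting from $[0,1]$, bisect every bad interval. At length $2^{-j}$, at most $\min(2^j,3D2^{-j}/n)$ intervals are bad. The process therefore stops with at most $1+C\sqrt{D/n}$ intervals. This partition depends only on $V$.

Fix a final interval $I$ with midpoint $x_I$, and let $\ell$ be the tangent line to $\Lambda$ at $x_I$. Then $0\le\Lambda-\ell\le n$ for $|x-x_I|\le|I|$. By (S3), the function

$$
G_U=(Z_U-Z_V)e^{-\ell}/\rho
$$

is bounded by $e^{2n}$ on the disc $|z-x_I|\le|I|$. Its Taylor coefficients in $(z-x_I)/|I|$ are real and obey the same bound.

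Record the first $\lceil10n\rceil$ coefficients on a mesh of width $e^{-4n}$. There are at most $e^{Cn^2}$ possible records. Two functions $G_U$ with the same record differ on $I$ by at most

$$
2e^{-4n}+4e^{2n}2^{-10n}\le e^{-2n}.
$$

Since $Z_U\ge e^{-\rho}e^{\ell}$ on $I$, the corresponding functions $\log Z_U$ differ by at most $\rho e^{\rho-2n}\le\rho e^{-n}$. Multiply by $2\nu$, and combine the records of all the intervals. ∎

## Supplementary Note 3. Entropy of final-time responses

Fix a smooth $\psi\ge0$, supported in $[3/8,1/2]$, with maximum one. Its short support gives $|\widehat\psi|\ge c$ on $[-2,2]$. For $\xi\in\mathbb R^k$, define the periodic function

$$
W_\xi(x)=\sum_{i=0}^{k-1}\xi_i\,\psi(kx-i),\qquad 0\le x<1.
$$

**Supplementary Theorem 1 (Final-time entropy).** Let $X_\nu\subset L^2(\mathbb T)$ consist of the responses $u(\cdot,1)$ to all bounded mean-zero inputs. There is $\varepsilon_0>0$ such that, for $0\le\nu\le1$ and $0<\varepsilon\le\varepsilon_0$,

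$$
H(X_\nu,\varepsilon)\asymp(\varepsilon+\sqrt\nu)^{-1}\log^{3/2}(e+\sqrt\nu/\varepsilon).
$$

*Proof.* **Upper bound.** Apply Supplementary Lemma 1a from time $1/2$. It then suffices to cover the potentials $U(\cdot,1/2)$ at scale $h=ch_\varepsilon$. If $h\ge\nu$, Supplementary Lemma 2a gives the required entropy $Ch^{-1/2}$.

Suppose $h<\nu$, and set $n=2\log(e\nu/h)\ge2$. We must obtain entropy $Cn^{3/2}\nu^{-1/2}$.

If $n\le1/\nu$, first cover $U(\cdot,1/4)$ at scale $n\nu$ by Supplementary Lemma 2a. Then apply part (b) within each cell, starting from time $1/4$. The resulting scale is $n\nu e^{-n}\le h$. The entropy is as required, because $n^2\le n^{3/2}\nu^{-1/2}$.

If $n>1/\nu$, normalize $\varphi=e^{-U/2\nu}$ to have mean one. At time $1/2$, the heat kernel gives

$$
\varphi\ge(2\pi\nu)^{-1/2}e^{-1/(8\nu)}\ge e^{-n},\qquad|\widehat\varphi_j|\le e^{-2\pi^2\nu j^2}.
$$

Put $J=\lceil\sqrt{n/\nu}\rceil\le n+1$. Since $\nu J\ge1$, the modes $|j|>J$ sum to at most $e^{-19n}$. Record the other coefficients on a mesh of width $e^{-3n}/J$, at entropy cost $CJn$. Functions with the same record differ by at most $e^{-2n}$. Their potentials therefore differ by at most $2\nu e^{-n}\le h$.

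**Lower bound at fine accuracy.** Suppose $n=\log(\sqrt\nu/\varepsilon)$ exceeds a large constant $n_0$. Set

$$
k=\lfloor\sqrt{n/\nu}/30\rfloor,\qquad E=e^{-16\pi^2\nu k^2}.
$$

Let $\varphi_\xi$ be the heat solution at time one with initial value $1+W_\xi$, where $\xi\in[-c_1E,c_1E]^k$. Write $\delta=k^{-1/2}|\xi-\xi'|$.

The discrete Parseval identity on the modes $k\le j<2k$ gives $\|\partial_x(\varphi_\xi-\varphi_{\xi'})\|_2\ge ckE\delta$. Contractivity of the heat flow gives

$$
\|\varphi_\xi-\varphi_{\xi'}\|_2\le\delta,\qquad\|\partial_x\varphi_\xi\|_\infty\le Cc_1Ek,\qquad\tfrac12\le\varphi_\xi\le\tfrac32.
$$

For small $c_1$, the responses $u_\xi=-2\nu\,\partial_x\varphi_\xi/\varphi_\xi$ therefore satisfy $\|u_\xi-u_{\xi'}\|_2\ge c\nu kE\delta$.

The parameters of a bin of diameter $\varepsilon$ lie in a ball of volume at most $(C\varepsilon/(\nu kE))^k$. Comparing with the volume of the cube gives

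$$
H\ge k\log(c\nu kE^2/\varepsilon)\ge k(n/2-C)\ge cn^{3/2}\nu^{-1/2}.
$$

Here we used $k\sqrt\nu\ge1$ and $E^2\ge e^{-n/2}$.

**Lower bound at coarse accuracy.** Now $\sqrt\nu\le e^{n_0}\varepsilon$. Take $U_0=hW_\xi$, with $\xi$ in a code, $h=c_2k^{-2}$ and $\nu k^2\le c_2$. Comparison gives

$$
|U(\cdot,1)-U_0|\le\tfrac12\|U_0'\|_\infty^2+\nu\|U_0''\|_\infty\le h/8
$$

for small $c_2$.

Consider an interval of length $1/k$ on which two words differ. The difference of their final potentials oscillates there by at least $h/2$. By Cauchy–Schwarz, this interval contributes at least $h^2k/4$ to the squared response distance. Distinct responses are therefore at least $c/k$ apart. Taking $k=\lfloor c_3/\varepsilon\rfloor$ with $c_3$ small gives $H\ge c/\varepsilon$. ∎

## Supplementary Note 4. Entropy of space–time responses

**Supplementary Theorem 2 (Hölder inputs).** For each $s\ge0$ there is $M_s$ with the following property. Fix $M\ge M_s$, and let $X_{s,\nu}\subset L^2(Q)$ consist of the responses to mean-zero inputs with $\|f\|_{C^s}\le M$. For $0\le\nu\le1$ and $0<\varepsilon\le\varepsilon_0(s,M)$,

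$$
H(X_{s,\nu},\varepsilon)\asymp h_\varepsilon^{-1/(1+s)}.
$$

*Proof.* Let $k$ be a large multiple of $64$, and put $h=k^{-1-s}$. By (1), it suffices to construct a cover by $e^{Ck}$ sets of diameter $C\omega(h)$, and a family of $e^{ck}$ responses at mutual distance at least $c\omega(h)$.

**Upper bound for $s\ge1$.** The initial potentials form a bounded set in $C^{1+s}$, so they have entropy at most $Ck$ at scale $h$. The inputs have bounded variation, and Supplementary Lemma 1b applies.

**Upper bound for $s<1$.** Integrating Supplementary Lemma 1a over time would lose a logarithm. We avoid this by recording later potentials more accurately.

First divide the inputs into $e^{Ck}$ cells on which $\|U_0-V_0\|_\infty\le h$ and $\|f-g\|_\infty\le Ck^{-s}$. The second condition is automatic when $s=0$.

Mollify one member of a cell at scale $1/k$. The result has Lipschitz constant at most $Ck^{1-s}=Chk^2$, and it lies within $Ck^{-s}=Chk$ of every member. By Supplementary Lemma 1c, the responses in the cell remain within $Chk$ of one another until time

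$$
t_0=\frac{c}{(\nu+h)k^2}<1.
$$

Their squared diameter on $\mathbb T\times(0,t_0)$ is at most $Ct_0h^2k^2\le C\omega(h)^2$.

For each $j\ge0$ with $t_j=2^jt_0<1$, subdivide the cell so that $U(\cdot,t_j/2)$ is determined to within $h_j=2^{-j/2}h$. Apply Supplementary Lemma 1a from time $t_j/2$. The squared diameter over times in $(t_j,2t_j)$ is then at most

$$
C\omega(h_j)^2\le C2^{-j/2}\omega(h)^2.
$$

These bounds sum to $C\omega(h)^2$. It remains to count the subdivisions.

- If $h\ge\nu$, Supplementary Lemma 2a gives entropy $C(t_jh_j)^{-1/2}\le Ck2^{-j/4}$ at step $j$.
- If $h<\nu$, use Supplementary Lemma 2b with $R=h$ and $n=j+1$. The entropy is at most $C(j+1)^2+Ck(j+1)^{3/2}2^{-j/2}$.

There are $O(\log k)$ steps, so the total is at most $Ck$ in both cases.

**Lower bound when $(\nu+h)k^2\ge c_0$.** The small constant $c_0$ is fixed in the next case. Use $U_0=hW_\xi$, with $\xi$ in a code. These inputs are bounded in $C^s$ independently of $k$.

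For two of them, put $\chi=f-g$. Then

$$
\|\chi\|_2\asymp hk,\qquad\|\chi'\|_2\le Ck\|\chi\|_2,\qquad\|\chi''\|_2\le Ck^2\|\chi\|_2,\qquad|\bar u|\le Chk.
$$

Apply (S2) with $\tau=c_0/((\nu+h)k^2)\le1$. Cauchy–Schwarz gives $\|\chi\|_2\le C\tau^{-1/2}\|u-v\|_{L^2(Q)}$. Hence $\|u-v\|_{L^2(Q)}\ge c\omega(h)$.

**Lower bound when $(\nu+h)k^2<c_0$.** We let a shock absorb the perturbations. Choose an even smooth cutoff $0\le\zeta\le1$ on $[-1/2,1/2]$. Require it to vanish near $0$ and $\pm1/2$, and to equal one for $1/16\le|y|\le7/16$. Let $U_*$ be the periodic extension of $-\zeta(y)|y|/4$. Then $U_*\ge-|y|/4$ on $\mathbb R$.

Use the potentials $U_*+hW_\xi$, with $\xi$ in a code supported on the $k/8$ cells in $[1/8,1/4]$. The inputs are again bounded in $C^s$. Choose $M_s$ to bound both families.

Fix a small $\eta>0$, and put $\ell=4h+C_0\nu$. We claim that, for $C_0$ large and then $c_0$ small,

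$$
\mathbb P\big(|Y\mp t/4|>2\eta/k\big)\le\eta\quad\text{at }x=\pm\ell. \tag{S4}
$$

The claim is for all $t\in[1/2,1]$ and all potentials $U_*+\lambda hW_\xi$ with $0\le\lambda\le1$.

We use only $0\le W_\xi\le1$ and $h|W_\xi'|\le A:=Chk$. By reflection, it is enough to treat $x=\ell$. Set $y_\pm=\ell\pm t/4$ and $\Psi=\Phi-\Phi(y_+)$. For small $c_0$, both $\ell$ and $\sqrt\nu$ are below $1/32$. Completing squares gives

$$
\begin{aligned}
\Psi(y)&\le2\nu+A^2 &&\text{for }|y-y_+|\le\sqrt\nu,\\
\Psi(y)&\ge(y-y_+)^2/4-A^2 &&\text{for }y\ge0,\\
\Psi(y)&\ge(y-y_-)^2/2+\ell/2-h &&\text{for }y\le0.
\end{aligned}
$$

The first line bounds the normalizing integral below by $c\sqrt\nu\,e^{-A^2/2\nu}$. The other two then give

$$
\mathbb P\big(|Y-y_+|>\eta/k\big)\le C\exp\Big(\frac{A^2}{\nu}-\frac{\eta^2}{16\nu k^2}\Big)+C\exp\Big(\frac{A^2+h-\ell/2}{2\nu}\Big).
$$

For small $c_0$, we have $A^2\le\min\{h,\eta^2/(32k^2)\}$ and $\ell\le\eta/k$. The right side is then at most $Ce^{-\eta^2/(32c_0)}+Ce^{-C_0/4}$. This proves (S4).

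Integrate the first identity in (7) over $\lambda$, and use (S4). Since $W_\xi(-t/4)=0$, any two words satisfy

$$
\int_{-\ell}^{\ell}(u_\xi-u_{\xi'})(x,t)\,dx=h\,(W_\xi-W_{\xi'})(t/4)+O(\eta h).
$$

The implied constant depends only on $\psi$. The function $t\mapsto(W_\xi-W_{\xi'})(t/4)$ has $L^2(1/2,1)$ norm at least $c$. For small fixed $\eta$, Cauchy–Schwarz in $x$ now gives

$$
\|u_\xi-u_{\xi'}\|_{L^2(Q)}^2\ge ch^2/\ell\ge c\,\omega(h)^2.\qquad∎
$$

## Supplementary Note 5. Geometry of the Chebyshev responses

**Supplementary Proposition 1 (Two local geometries).** Let $m\ge3$ and $\delta=|a-a'|$. There are cubes $A_0,A_1\subset[-1,1]^m$ of positive volume, independent of $\nu$, such that the following hold.

(a) For all $a,a'$, we have $\|u_a-u_{a'}\|_{L^1(Q)}\asymp\delta$ and $c\delta\le\|u_a-u_{a'}\|_{L^2(Q)}\le C\omega(\delta)$.

(b) On $A_0$, we have $\|u_a-u_{a'}\|_{L^2(Q)}\asymp\delta$.

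(c) On $A_1$, we have $\|u_a-u_{a'}\|_{L^2(Q)}\asymp\omega(\delta)$.

*Proof.* (a) The upper bounds follow from $L^1$ contraction and Supplementary Lemma 1b. For the lower bounds, use (S2) with $\tau=1$ and $\chi=\psi\,(f_a-f_{a'})$. Equivalence of norms on polynomials gives $\int(f_a-f_{a'})\chi\ge c\delta^2$ and $\|\chi\|_{C^2}\le C\delta$.

(b) The input $-(2x-1)/8$ has slope $-1/4$ and an upward jump at the periodic boundary. Every nearby input therefore satisfies $f_a'\ge-1/2$ on $\mathbb T$. Apply Supplementary Lemma 1c.

(c) By (a), it suffices to treat $\nu$ below a fixed constant. Take the base input

$$
f_{a_*}(y)=(1-y)^2,\qquad a_*=(\tfrac38,-\tfrac12,\tfrac18,0,\dots,0).
$$

For $t\in[3/4,1]$, define

$$
y_t=\frac32\Big(1-\frac1{2t}\Big)\in\Big[\frac12,\frac34\Big],\qquad x_t=t\Big(1-\frac{y_t^2}3\Big).
$$

At $x=x_t$, direct expansion gives $\Phi(y)-\Phi(0)=y(y-y_t)^2/3$ on $[0,1]$. The derivative $\Phi'=f_{a_*}(y)+(y-x_t)/t$ is positive for $y>1$. It is negative for $y<0$, because $f_{a_*}(y)\le|y|$ there. Thus the only global minimizers of $\Phi$ are $0$ and $y_t$.

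Fix $0<\eta<1/8$, and set $I_-=[-\eta,\eta]$ and $I_+=[y_t-\eta,y_t+\eta]$. By compactness and quadratic growth, $\Phi(y)-\Phi(0)\ge c_\eta(1+y^2)$ outside these intervals, uniformly in $t$. For small $\beta>0$, this persists when $|x-x_t|\le2\beta$ and $|a-a_*|\le\beta$. For small $\nu$, it follows that

$$
\mathbb E\big[(1+|Y|)\,\mathbf 1_{Y\notin I_-\cup I_+}\big]\le\eta. \tag{S5}
$$

Consider the log-odds $q_a(x)=\log[\mathbb P(Y\in I_+)/\mathbb P(Y\in I_-)]$. Take $a=a_*$ and $x=x_t\pm\beta$. The value of $\Phi$ at the centre of $I_\pm$ then lies at least $\beta/4$ below its minimum on $I_\mp$.

Consequently, for $a$ in a small cube $A_1$ around $a_*$ and for small $\nu$, the function $q_a$ changes sign on $[x_t-\beta,x_t+\beta]$. Let $x_a$ be its zero, which depends on $t$. Differentiation gives

$$
q_a'(x)=\frac{\mathbb E(Y\mid I_+)-\mathbb E(Y\mid I_-)}{2\nu t}\ge\frac1{8\nu}.
$$

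Now let $a'\in A_1$ and $w_0(y)=\int_0^y(f_{a'}-f_a)$. This function is $C\delta$-Lipschitz. Along the segment from $a$ to $a'$, the log-odds change by at most $C\delta/\nu$.

Put $\ell=C_\eta(\nu+\delta)$, with $C_\eta$ large. At $x_a\pm\ell$, the interval $I_\mp$ then has probability at most $\eta$ along the entire segment. Shrink $A_1$ and the range of $\nu$ so that $\ell\le\beta<1/2$. Equations (7) and (S5) give

$$
\int_{x_a-\ell}^{x_a+\ell}(u_{a'}-u_a)(x,t)\,dx=w_0(y_t)+O(\eta\delta).
$$

The implied constant depends only on $m$.

On $[0,1]$, $w_0$ is a polynomial, and $y_t$ traverses $[1/2,3/4]$. Equivalence of norms therefore gives $\|w_0(y_t)\|_{L^2(3/4,1)}\ge c\delta$. Choose $\eta$ small and apply Cauchy–Schwarz in $x$. This yields $\|u_{a'}-u_a\|_{L^2(Q)}^2\ge c\delta^2/\ell\ge c\,\omega(\delta)^2$. ∎

**Supplementary Theorem 3 (Optimal bin residual).** For $m\ge3$, $B\ge1$ and $0\le\nu\le1$, the Chebyshev population satisfies $e_B\asymp\omega(B^{-1/m})$.

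*Proof.* Put $r=B^{-1/m}$. Take as centres the responses on a parameter grid with at most $B$ points and mesh $Cr$. Supplementary Proposition 1a gives $e_B\le C\omega(r)$.

Conversely, fix a small $c_1>0$. By Supplementary Proposition 1c, there is $c_2>0$ such that the parameters in $A_1$ whose responses lie within $c_2\omega(r)$ of a given centre form a set of diameter at most $c_1r$. Any $B$ such sets cover at most half of $A_1$. The remaining half gives the lower bound. ∎

The same proof applies to the mean residual reported in ref. [3]. By Supplementary Proposition 1a, the standard deviation of the responses is bounded above and below uniformly in $\nu$. The normalization used in ref. [3] therefore changes only the constants.

## Supplementary Note 6. Gradient residual after bin correction

For squared loss and a predictor $G_\theta$, the gradient is

$$
\gamma(a)=2\int_Q(G_\theta(a)-u_a)\,\nabla_\theta G_\theta(a).
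$$

Suppose $G_\theta$ and $\nabla_\theta G_\theta$ are bounded and Lipschitz in $a$, in the sup norm. Then $L^1$ contraction gives the upper bound in (8).

The lower bound requires the gradient to distinguish inputs. For example, take the predictor $\sum_j\theta_j\tau^{-1}\mathbf 1_{t<\tau}\chi_j(x)$, where $\chi_j=\psi(x)T_j(2x-1)$. By (S1),

$$
\gamma_j(a)-\gamma_j(a')=-2\int(f_a-f_{a'})\chi_j+O(\tau|a-a'|).
$$

Hence (8) holds for a small fixed $\tau$, uniformly in $\nu$.

**Supplementary Theorem 4 (Choice of response metric).** Let $m\ge3$, assume (8), and put $r=B^{-1/m}$.

(a) Every partition into $B$ bins has $\sigma_*\ge cr$.

(b) Choose $B$ responses as centres to minimize the mean squared $L^1(Q)$ distance. The nearest-centre bins have $\sigma_*\le Cr$.

(c) The nearest-centre bins of every optimal Euclidean codebook have $\sigma_*\ge cr(\nu+r)^{-1/(m+2)}$.

*Proof.* By (8), the parameters whose gradients lie within $\rho$ of one prototype have volume at most $C\rho^m$. If only $n$ bins meet a fixed cube, at least half of that cube has gradient error at least $cn^{-1/m}$. Therefore

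$$
\sigma_*\ge cn^{-1/m}. \tag{S6}
$$

This proves (a).

For (b), let $u_{a_b}$ be the centre assigned to $a$. Conditional means minimize squared error. Equation (8) and Supplementary Proposition 1a then give

$$
\sigma_*^2\le\mathbb E|\gamma(a)-\gamma(a_b)|^2\le C\,\mathbb E\|u_a-u_{a_b}\|_{L^1(Q)}^2\le Cr^2.
$$

The last inequality compares the optimal centres with a parameter grid.

For (c), call the mean squared distance to a codebook its *distortion*. We first show that adding one centre to any codebook of at most $B$ centres can reduce the distortion by at least

$$
\Delta=c\,\omega(r)^2r^m=\frac{cr^{m+2}}{\nu+r}. \tag{S7}
$$

Choose $B+1$ points in $A_1$ at mutual distance at least $cr$. By Supplementary Proposition 1c, one of their responses lies at distance at least $d=c'\omega(r)$ from every centre. Add this response as a centre. By part (a) of the same proposition, a parameter set of probability at least $cr^m$ has responses within $d/4$ of it. On this set, squared error falls by at least $d^2/2$. This proves (S7).

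Now take an optimal codebook. If some response lies at distance $d\le1$ or more from it, all parameters within $cd^2$ have error at least $d/2$. Supplementary Theorem 3 then gives $cd^{2m+2}\le e_B^2\le Cr$. By Supplementary Proposition 1a, the parameter diameters of all bins therefore tend to zero as $B\to\infty$, uniformly in $\nu$.

Let $A_0'$ be the cube concentric with $A_0$ and of half its side length. For $B$ above a constant, every bin meeting $A_0'$ is contained in $A_0$. Smaller values of $B$ are covered by (a).

Let $n$ be the number of bins meeting $A_0'$. If $n=1$, (S6) already proves the claim. Otherwise, delete their centres and insert responses from a grid of at most $n/2$ points in $A_0$. By Supplementary Proposition 1b, the distortion increases by at most $Cn^{-2/m}$.

At least $n/2$ centres remain available. Inserting them one at a time by (S7) reduces the distortion by at least $n\Delta/2$. Optimality forces $n\Delta/2\le Cn^{-2/m}$. Hence $n^{-1/m}\ge c\Delta^{1/(m+2)}$, and (S6) completes the proof. ∎
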